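# Alignment Determines When Agreement Implies Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents who exchange beliefs soon come close to agreeing. However, the value they agree on may be far from what they would believe after pooling their information. Frongillo, Neyman and Waggoner asked which assumptions exclude such a false consensus, and they gave a sufficient one. In this paper, we answer their question for two agents with finitely many signals and possibly randomized messages. The answer is a form of the alignment property introduced by Corvelo Benz and Gomez Rodriguez for AI-assisted decision making. We first show that false consensus is impossible if and only if every threshold of the pooled belief is monotone under some ordering of the signals. We then show that, in this case, disagreement $\varepsilon$ implies error $O((1+I)/\log(1/\varepsilon))$, where $I$ is the mutual information between the signals, and that this is tight for $1\le I\le\log(1/\varepsilon)$. Further, if the signals are aligned and affiliated, then for any number of agents the error is at most twice the total disagreement along any spanning tree. For two such agents, squared disagreement $\varepsilon$ implies squared error at most $12\varepsilon^{2/3}$, and this exponent is optimal. The exponent known for substitutable signals is $1/3$.

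## 1 Introduction

When a doctor and a diagnostic model reach the same estimate after hearing each other out, it is tempting to conclude that the estimate reflects everything they know. That they reach the same estimate is well understood. Bayesians with a common prior cannot agree to disagree [1], they converge by exchanging beliefs [2], and they need few bits to agree approximately [3].

Unfortunately, the conclusion does not follow. If two agents hold independent fair bits and the outcome is their XOR, both believe $1/2$, although together they know the outcome. Frongillo, Neyman and Waggoner [4] singled out, as an important open problem, "what assumptions guarantee that Alice and Bob are accurate once they agree." They showed that, if the signals are *rectangle substitutes*, squared disagreement $\varepsilon$ implies squared error $O(\varepsilon^{1/3})$. Kong and Schoenebeck [5] obtained a guarantee for conditionally independent signals, and Collina et al. [6] obtained one under a weak learning condition. To our knowledge, no criterion was known that decides whether a given information structure admits a false consensus.

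**Our contributions.** We build on an idea of Corvelo Benz and Gomez Rodriguez [7]. They call a classifier's confidence *aligned* with a person's if the probability of the outcome is monotone in the two confidence values jointly, and they show that a monotone decision policy is then optimal. Their setting involves a single piece of advice and no conversation. We show that the same property governs what conversations can achieve.

First, we prove that a two-agent structure is free of false consensus if and only if it is aligned at every threshold (Corollary 5), a condition that can be checked in polynomial time. Then, we determine the worst-case error of such structures under approximate agreement (Theorem 4). Finally, we add affiliation, the standard assumption of positive dependence in auction theory [8]. We obtain a linear bound for any number of agents (Theorem 8) and the optimal exponent $2/3$ for two agents under squared error (Theorem 9). These two bounds do not depend on the sizes of the signal sets, and they cover complementary signals, which [4, 5] exclude.

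**Further related work.** The closest earlier notion is the *separability* of DeMarzo and Skiadas [9] and Ostrovsky [10]; see also Feigenbaum et al. [11]. It excludes an exact false consensus under all priors, and it has a dual description by additive multipliers. The sufficiency half of Corollary 5 can be derived from that description, and our proof of Theorem 4 constructs such multipliers. However, non-separability only yields *some* bad prior, whereas we produce a false consensus from the *given* prior, and separability gives no rates. Likewise, Collina et al. [6] show that weak learning is necessary for their approach by constructing a bad distribution. Bedaywi et al. [12] design particular short protocols with high utility, while our bounds hold for all protocols. Alignment has also been used to bound regret in online decision making [13].

Our proofs borrow several techniques. Rounding beliefs to a common grid follows [4]. Mossel, Sly and Tamuz [14] used a correlation inequality to analyze exact agreement under conditional independence. Sequential conditional quantiles go back to Rosenblatt [15]. Duminil-Copin, Raoufi and Tassion [16] used such an encoding to bound the variance of a monotone function by its covariances with the coordinates. That controls the error by the distance between private beliefs and the public belief, whereas we use only distances among private beliefs.

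## 2 A Model of Public Communication

There are $n$ agents and an outcome $Y\in[0,1]$. Agent $i$ observes a signal $X_i$ from a finite set. The joint law of $X=(X_1,\dots,X_n)$ and $Y$ is commonly known, and we call it the *information structure*. We write $P$ for the law of $X$ and

$$\mu(x)=\mathbb E[Y\mid X=x],\qquad x\in\operatorname{supp}P,$$

for the *pooled belief*. We abbreviate $\mu(X)$ to $\mu$.

A *protocol* consists of a bounded number of public messages from finite sets. Earlier messages determine who speaks next and when to stop. Each message is drawn from a distribution that depends only on the speaker's signal and the earlier messages. Hence, the transcript $\Pi$ satisfies

$$\Pr(\Pi=\pi\mid X=x,Y)=\prod_i w_{i,\pi}(x_i) \tag{1}$$

for some nonnegative functions $w_{i,\pi}$. The final belief of agent $i$ is $A_i=\mathbb E[Y\mid X_i,\Pi]=\mathbb E[\mu\mid X_i,\Pi]$. In particular, for every function $g$,

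$$\mathbb E[(\mu-A_i)\,g(X_i,\Pi)]=0. \tag{2}$$

When $n=2$, we call the agents Alice and Bob. We write $S\in\mathcal S$ and $T\in\mathcal T$ for their signals and $A$ and $B$ for their beliefs. All logarithms are natural.

**Definition 1 (False consensus).** A protocol ends in a *false consensus* if $A_1=\dots=A_n$ almost surely and $\Pr(A_1\ne\mu)>0$. A structure is *free of false consensus* if no protocol ends in one.

Given total orders on the signal sets, we compare signal profiles coordinatewise.

**Definition 2 (Alignment).** A structure is *aligned* if the signal sets can be totally ordered so that $\mu$ is nondecreasing on $\operatorname{supp}P$. It is *threshold-aligned* if, for every $c\in\mathbb R$, they can be totally ordered so that $\mathbf 1[\mu>c]$ is nondecreasing on $\operatorname{supp}P$. These orders may depend on $c$.

If the signals are the confidence values of a person and a classifier, in their natural order, the first notion is the perfect alignment of [7]. The second is weaker and retains its consequence for decisions. An optimal binary decision compares $\mu$ with a threshold set by the utility, and threshold alignment says that each such decision rule is monotone after relabeling the signals.

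## 3 Impossibility of Excluding False Consensus Without Alignment

The XOR example relies on an exact cancellation, so one may hope that it disappears under a slightly different prior. Our first result shows that the conversation itself can restore the cancellation. All proofs are in Appendix A.

**Theorem 3.** *If a two-agent structure is not threshold-aligned, then some protocol with at most four messages ends in a false consensus.*

In the proof, we find a cycle of signal pairs along which $\mu$ is alternately above and below a threshold. Each agent sends one random bit. With positive probability, these bits reweight the cycle so that both agents' beliefs equal the same constant, which $\mu$ never takes on the cycle.

## 4 Agreement Under Threshold Alignment

Threshold alignment is also sufficient, even when agreement is only approximate.

**Theorem 4.** *Consider a threshold-aligned two-agent structure, and let $I=I(S;T)$ be the mutual information between the signals. If a protocol ends with $\mathbb E|A-B|\le\varepsilon$, where $0<\varepsilon<1$, then*

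$$\max\{\mathbb E|\mu-A|,\ \mathbb E|\mu-B|\}\le\frac{4I+41}{\log(1/\varepsilon)}.$$

Letting $\varepsilon\to0$ and using Theorem 3, we obtain the characterization.

**Corollary 5.** *A two-agent structure is free of false consensus if and only if it is threshold-aligned.*

By Lemma 11, checking the condition takes one acyclicity test for each value of $\mu$. If $P$ has full support, the condition fails exactly when there are signals with

$$\min\{\mu(s,t),\mu(s',t')\}>\max\{\mu(s,t'),\mu(s',t)\}. \tag{3}$$

In that case, a $2\times2$ pattern of XOR type is the only obstruction.

If one agent has few signals, as in [7], where the person has a few confidence levels, alignment gives a linear bound.

**Proposition 6.** *If a two-agent structure is aligned and $|\mathcal S|=k$, then every protocol satisfies $\mathbb E|\mu-B|\le(k-1)\,\mathbb E|A-B|$.*

## 5 Achieving Fast Rates via Affiliation

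In Section 6, the dependence on $I$ and $k$ is forced by structures in which good news for one agent indicates bad news for the other. The following standard condition excludes them. Here, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Definition 7 (Affiliation).** The signals are *affiliated* if $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$ for all $x,x'$.

When we call a structure *aligned and affiliated*, we mean that both properties hold under the same orders. This class contains every structure with independent signals and nondecreasing $\mu$. It also contains every structure in which $(X,Y)$ is jointly affiliated [8]. In particular, it contains all signals that are conditionally independent given a binary outcome, ordered by likelihood ratio.

**Theorem 8.** *Consider an aligned and affiliated structure with $n$ agents. For every protocol, every spanning tree $G$ on the agents and every agent $r$,*

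$$\mathbb E|\mu-A_r|\le2\sum_{\{i,j\}\in G}\mathbb E|A_i-A_j|.$$

The proof uses the conditional quantile of one signal given the preceding signals. Once that signal is fixed, affiliation makes its quantile decrease in the other signals, while alignment makes $\mu$ increase in them. The resulting negative correlation forces any unshared information to show up as disagreement.

For two agents, Theorem 8 already gives exponent $1/2$ in the squared error studied in [4]. A finer argument gives the optimal exponent.

**Theorem 9.** *Consider an aligned and affiliated two-agent structure. Every protocol satisfies*

$$\max\{\mathbb E(\mu-A)^2,\ \mathbb E(\mu-B)^2\}\le12\big(\mathbb E(A-B)^2\big)^{2/3}.$$

Aaronson's discretized protocol with parameter $\eta$ sends $O(1/\eta)$ bits and ends with $\mathbb E(A-B)^2\le4\eta$; see [3] and [4, Theorem 2.4]. By Theorem 9, it therefore reaches squared error $\varepsilon$ with $O(\varepsilon^{-3/2})$ bits. The corresponding bound under rectangle substitutes is $O(\varepsilon^{-3})$ [4, Corollary 3.4].

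Finally, Theorem 8 tolerates small violations of alignment.

**Corollary 10.** *Suppose the signals are affiliated and $\mathbb E|\mu-\nu(X)|\le\alpha$ for some nondecreasing $\nu$ with values in $[0,1]$. Then the bound of Theorem 8 holds with $(4n-2)\alpha$ added to its right-hand side.*

## 6 Examples

In this section, we show that the above bounds are tight. No example uses any communication.

**Staircase.** This example is patterned on Rubinstein's electronic mail game [17]. Let $k\ge2$, let $T$ be uniform on $\{1,\dots,k-1\}$, and let $S$ equal $k-T$ or $k-T+1$ with equal probability. Set $Y=\mathbf 1[S+T>k]$, so the structure is aligned. Bob always believes $1/2$. So does Alice, unless $S\in\{1,k\}$, in which case she knows $Y$. Hence,

$$\mathbb E|\mu-B|=\frac12,\qquad \mathbb E|A-B|=\frac1{2(k-1)},$$

and Proposition 6 holds with equality.

**Diluted staircase.** Let $1\le J\le\log(1/\varepsilon)$, $k=\lfloor1/\varepsilon\rfloor+1$ and $\eta=J/(4\log(1/\varepsilon))$. Draw from the staircase with probability $\eta$, and otherwise set $S=T=Y=0$. The structure is aligned, $\mathbb E|A-B|\le\varepsilon$, and

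$$I(S;T)\le H(T)\le\log2+\eta\log(k-1)\le J.$$

However, $\mathbb E|\mu-B|=J/(8\log(1/\varepsilon))$. Thus, among structures free of false consensus with mutual information at most $J$, the worst error at disagreement $\varepsilon$ is $\Theta(J/\log(1/\varepsilon))$.

**Conjunction.** Let $X_1,\dots,X_n$ be independent bits with mean $p\in(0,1)$, and let $Y=\prod_iX_i$. This structure is aligned and affiliated, and $A_i=p^{n-1}X_i$. For $i\ne j$,

$$\mathbb E|\mu-A_i|=2p^n(1-p^{n-1}),\qquad \mathbb E|A_i-A_j|=2p^n(1-p).$$

The ratio tends to $n-1$ as $p\to1$, so Theorem 8 is tight within a factor of two for every $n$. For $n=2$,

$$\mathbb E(\mu-B)^2=p^2(1-p),\qquad \mathbb E(A-B)^2=2p^3(1-p).$$

Letting $p\to0$ shows that the exponent in Theorem 9 is optimal. These signals are not conditionally independent given $Y$. Nor are they rectangle substitutes, which would require $\mathbb E(\mu-B)^2\le\operatorname{Var}A=p^3(1-p)$.

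## 7 Discussion and Limitations

**Number of agents.** Our characterization is specific to two agents. Let $X$ be a uniformly random permutation of $(1,2,3)$, and let $Y$ be its parity. No two points of the support are comparable, so the structure is aligned, yet all three agents believe $1/2$. Hence, affiliation cannot simply be dropped from Theorem 8. We do not characterize freedom from false consensus for $n\ge3$.

**Protocols.** Theorem 3 uses randomized messages or, equivalently, deterministic messages that may depend on private details irrelevant to $Y$. It shows that a false consensus occurs with positive probability, and this probability may be small. The theorem of [4] concerns deterministic protocols under a different hypothesis, and ours do not subsume it. We also assume throughout that messages are public.

**Agents.** Our agents are exact Bayesians with a common prior. Whether the bounds survive under the calibration conditions of [6] remains open.

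## 8 Conclusions

We have shown that two Bayesian agents are safe from false consensus exactly when their signals are aligned at every threshold, and we have found the worst-case rate at which their agreement implies accuracy. For aligned and affiliated signals, the error is linear in the disagreement for any number of agents, and the optimal exponent for two agents under squared error is $2/3$.

## A Proofs

### A.1 Additional Lemmas

For a two-agent structure and $c\in\mathbb R$, let $\Gamma_c$ be the directed graph on $\mathcal S\sqcup\mathcal T$ with one arc for each $(s,t)\in\operatorname{supp}P$. The arc is $s\to t$ if $\mu(s,t)>c$, and $t\to s$ otherwise.

**Lemma 11.** *A two-agent structure is threshold-aligned if and only if every $\Gamma_c$ is acyclic. In that case, for each $c$ there is a total order $\succ_c$ on $\mathcal S\sqcup\mathcal T$ such that, on the support, $s\succ_ct$ if and only if $\mu(s,t)>c$.*

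*Proof.* If $\mathbf 1[\mu>c]$ is nondecreasing on the support, any path $s\to t\to s'$ has $s'<s$, so there is no directed cycle. Conversely, if $\Gamma_c$ is acyclic, choose $\succ_c$ so that every arc goes from a higher to a lower vertex. Then $\mathbf 1[\mu>c]=\mathbf 1[s\succ_ct]$ on the support. This function is nondecreasing when $\mathcal S$ is ordered by $\succ_c$ and $\mathcal T$ by its reverse. ∎

A shortest directed cycle has no chord, since a chord in either direction would give a shorter cycle. Under full support, such a cycle therefore has length four, which gives criterion (3).

We use the FKG inequality [18] in the following form: *if $P$ is affiliated and $f,g$ are nondecreasing on its support, then $\operatorname{Cov}_P(f,g)\ge0$.* Zero probabilities cause no difficulty, because the support of an affiliated law is itself a finite distributive lattice.

**Lemma 12.** *Let $P$ be affiliated.*

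*(a) Every law proportional to $P(x)\prod_iw_i(x_i)$, with $w_i\ge0$, is affiliated. This includes $P$ conditioned on a transcript or on the value of a signal.*

*(b) If $f$ is nondecreasing on the support and $K\subseteq\{1,\dots,n\}$, then $z\mapsto\mathbb E[f\mid X_K=z]$ is nondecreasing on the support of $X_K$.*

*Proof.* For (a), the weights contribute the same factor to both sides of the inequality in Definition 7. For (b), take distinct $z\le z'$ in the support of $X_K$. The set $L=\{x:x_K\in\{z,z'\}\}$ is closed under $\vee$ and $\wedge$, so $P(\cdot\mid L)$ is affiliated. Apply FKG under this law to $f$ and $\mathbf 1[x_K=z']$. ∎

For the next lemma, consider an aligned and affiliated structure, and write

$$a_i=\mathbb E[\mu\mid X_i],\qquad M_i=\mathbb E[\mu\mid X_1,\dots,X_i].$$

Fix $i\ge2$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Let $V_i$ be the value at $x=X$ of

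$$(1-U)\Pr(X_i<x_i\mid X_{<i}=x_{<i})+U\Pr(X_i\le x_i\mid X_{<i}=x_{<i}). \tag{4}$$

Then $V_i$ is uniform on $(0,1)$ and independent of $X_{<i}$. Moreover, $X_i=q(V_i)$ almost surely, where $q$ is the quantile function of $X_i$ given $X_{<i}$. Define

$$m_i=M_i(X_{<i},q(1/2)),\qquad R_i(v)=M_i(X_{<i},q(v))-m_i.$$

By Lemma 12(b), $R_i$ is nondecreasing. It vanishes at $1/2$, and $R_i(V_i)=M_i-m_i$. In particular, $m_i$ is a median of $M_i$ given $X_{<i}$.

**Lemma 13.** *Let $j<i$, and let $\psi:(0,1)\to\mathbb R$ be bounded and nondecreasing with $\int_0^1\psi=0$. Then*

$$\mathbb E[R_i(V_i)\psi(V_i)]\le\mathbb E[(a_i-a_j)\psi(V_i)].$$

*Proof.* Condition on $X_i$ and $U$. The conditional law of $X$ is affiliated by Lemma 12(a). With $x_i$ fixed, expression (4) is nonincreasing in $x_{<i}$ by Lemma 12(b), and it does not depend on $x_{>i}$. Since $\mu$ is nondecreasing, FKG shows that $\mu$ and $\psi(V_i)$ have nonpositive conditional covariance. Averaging gives

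$$\mathbb E[\mu\,\psi(V_i)]\le\mathbb E[a_i\psi(V_i)].$$

The left-hand side equals $\mathbb E[M_i\psi(V_i)]$, because $V_i$ is a function of $(X_{\le i},U)$. Finally, $m_i$ and $a_j$ are functions of $X_{<i}$, so $\mathbb E[m_i\psi(V_i)]=\mathbb E[a_j\psi(V_i)]=0$. ∎

### A.2 Proof of Theorem 3

By Lemma 11, some $\Gamma_c$ has a directed cycle. Take a shortest one,

$$s_1\to t_1\to s_2\to\dots\to s_m\to t_m\to s_1,$$

with indices modulo $m\ge2$. It has no chord, so the only supported pairs among its vertices are $(s_i,t_i)$ and $(s_{i+1},t_i)$. Set $\ell=\max_i\mu(s_{i+1},t_i)$ and $h=\min_i\mu(s_i,t_i)$, so that $\ell\le c<h$. For $z\in[\ell,h]$, define

$$p_i=P(s_i,t_i)\big(\mu(s_i,t_i)-z\big),\qquad q_i=P(s_{i+1},t_i)\big(z-\mu(s_{i+1},t_i)\big).$$

The difference $\prod_ip_i-\prod_iq_i$ is positive at $z=\ell$ and negative at $z=h$. Fix $z\in(\ell,h)$ at which it vanishes. All $p_i$ and $q_i$ are then positive, and the cyclic systems

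$$p_iu_i=q_iu_{i+1},\qquad p_iv_i=q_{i-1}v_{i-1} \tag{5}$$

have positive solutions. Scale them to lie in $(0,1]$.

Alice sends the bit $1$ with probability $u_i$ if $S=s_i$, and she sends $0$ in all other cases. Bob does the same with $v_i$ and $t_i$. If both bits are $1$, they stop. Otherwise, they announce their signals, and $A=B=\mu$.

Both bits equal $1$ with positive probability. On this event, the signals lie on the cycle, so $\mu\neq z$. If $S=s_i$, then $A-z$ is proportional to $p_iv_i-q_{i-1}v_{i-1}$. If $T=t_i$, then $B-z$ is proportional to $p_iu_i-q_iu_{i+1}$. By (5), $A=B=z$. ∎

### A.3 Proof of Theorem 4

By symmetry, it suffices to bound Alice's error. Set $w=\sqrt\varepsilon$ and $\theta=\varepsilon^{1/4}/8$.

**Rounding the beliefs.** Round $A$ and $B$ to the nearest points $C$ and $D$ of a grid with spacing $w$. Under a uniformly random shift of the grid, two numbers $a,b$ are rounded differently with probability at most $|a-b|/w$. Hence, we can fix a shift for which

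$$\Pr(C\ne D)\le w,\qquad |A-C|\le w/2.$$

The triple $\Pi'=(\Pi,C,D)$ is the transcript of a longer protocol. If Alice sends a message $N$ after history $Z$, then $N$ is independent of $T$ given $(S,Z)$, so

$$I(S;T\mid Z)=I(S,N;T\mid Z)\ge I(S;T\mid Z,N).$$

The same holds for Bob's messages. Therefore, $I(S;T\mid\Pi')\le I$.

**Constructing multipliers.** Suppose $\Pi'=(\pi,c,c)$ has positive probability, and let $Q_S$ and $Q_T$ be the laws of $S$ and $T$ given this event. Lay out the elements of $\mathcal S\sqcup\mathcal T$ as consecutive subintervals of $[0,1]$, in increasing order of $\succ_c$, with lengths $Q_S(s)/2$ and $Q_T(t)/2$. Let $u_{\pi,c}(s)$ and $v_{\pi,c}(t)$ be their midpoints. For all other $(\pi,c)$, let both functions be zero. Write

$$u=u_{\Pi,C}(S),\qquad v=v_{\Pi,C}(T),\qquad v'=v_{\Pi,D}(T).$$

By Lemma 11, $(\mu-C)(u-v)\ge0$. Since $u$ is a function of $(S,\Pi)$ and $v'$ is a function of $(T,\Pi)$, equation (2) gives

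$$\mathbb E[(\mu-C)(u-v)]=\mathbb E[(A-C)u]-\mathbb E[(B-C)v]-\mathbb E[(\mu-B)(v-v')].$$

In absolute value, the three terms are at most $w/2$, $w/2+\varepsilon$ and $\Pr(C\ne D)$, respectively. Thus,

$$\mathbb E\big[|\mu-C|\,|u-v|\big]\le3w. \tag{6}$$

**The multipliers are rarely close.** Let $\mathcal E=\{C=D,\ |u-v|<\theta\}$, viewed as a set of values of $(S,T,\Pi')$. Let $Q$ be the law under which $(S,\Pi')$ and $(T,\Pi')$ have their true laws but $S$ and $T$ are independent given $\Pi'$.

Fix $\Pi'=(\pi,c,c)$ and $s$, and consider any $t$ with $|u-v|<\theta$. The point $u$ is not interior to the interval of $t$, so that interval has half-length less than $\theta$. It therefore lies in $(u-2\theta,u+2\theta)$. These intervals have total length at most $4\theta$, and so $Q(\mathcal E)\le8\theta=\varepsilon^{1/4}$.

The relative entropy of the true law with respect to $Q$ is $I(S;T\mid\Pi')\le I$. By data processing, it is at least $\Pr(\mathcal E)\log(1/Q(\mathcal E))-\log2$. Hence,

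$$\Pr(\mathcal E)\le\frac{4(I+\log2)}{\log(1/\varepsilon)}. \tag{7}$$

**Combining the bounds.** Pointwise,

$$|\mu-A|\le\mathbf 1[C\ne D]+\mathbf 1_{\mathcal E}+|A-C|+|\mu-C|\,|u-v|/\theta.$$

By (6) and (7),

$$\mathbb E|\mu-A|\le\tfrac32\varepsilon^{1/2}+24\varepsilon^{1/4}+\frac{4(I+\log2)}{\log(1/\varepsilon)}.$$

The claim follows from $\varepsilon^{1/4}\log(1/\varepsilon)\le4/e$ and $102/e+4\log2<41$. ∎

### A.4 Proof of Proposition 6

Identify the ordered set $\mathcal S$ with $\{1,\dots,k\}$, and let $g=S-(k+1)/2$. By (2),

$$\mathbb E[(\mu-B)g]=\mathbb E[(A-B)g]\le\tfrac{k-1}2\,\mathbb E|A-B|.$$

Let $\tilde S$ be a conditionally independent copy of $S$ given $(T,\Pi)$, and let $\tilde\mu=\mu(\tilde S,T)$. By alignment and Jensen's inequality,

$$\mathbb E[(\mu-B)g]=\tfrac12\mathbb E[(\mu-\tilde\mu)(S-\tilde S)]\ge\tfrac12\mathbb E|\mu-\tilde\mu|\ge\tfrac12\mathbb E|\mu-B|.$$

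Comparing the two displays proves the claim. ∎

### A.5 Proofs of Theorem 8 and Corollary 10

By (1) and Lemma 12(a), conditioning on a transcript preserves both $\mu$ and affiliation. It therefore suffices to prove Theorem 8 without communication and then average over transcripts.

Root $G$ at $r$, and number the agents so that $r=1$ and each $i\ge2$ has a parent $j(i)<i$. Lemma 13 with $\psi(v)=\operatorname{sign}(v-1/2)$ gives

$$\mathbb E|M_i-m_i|\le\mathbb E|a_i-a_{j(i)}|.$$

Since $M_{i-1}-m_i=\mathbb E[M_i-m_i\mid X_{<i}]$, we also have $\mathbb E|M_i-M_{i-1}|\le2\,\mathbb E|M_i-m_i|$. Summing over $i$ and using $\mu-a_1=\sum_{i\ge2}(M_i-M_{i-1})$ proves the theorem.

For the corollary, apply the theorem to the outcome $\nu(X)$ under the same protocol. The beliefs $A_i^\nu=\mathbb E[\nu(X)\mid X_i,\Pi]$ satisfy $\mathbb E|A_i-A_i^\nu|\le\alpha$. Hence,

$$\mathbb E|\mu-A_r|\le2\alpha+2\sum_{\{i,j\}\in G}\big(\mathbb E|A_i-A_j|+2\alpha\big),$$

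and $G$ has $n-1$ edges. ∎

### A.6 Proof of Theorem 9

By conditioning on the transcript and using the concavity of $x^{2/3}$, we may again assume there is no communication. By symmetry, it suffices to bound Bob's error. Write

$$a(s)=\mathbb E[\mu\mid S=s],\qquad b(t)=\mathbb E[\mu\mid T=t],\qquad \delta=\|a(S)-b(T)\|_2.$$

We use the notation of Lemma 13 with $X_1=T$ and $X_2=S$, and we set $R=R_2$. Then $m_2$ is a median of $\mu$ given $T$. Define

$$\rho(T)=\mathbb E\big[|\mu-m_2|\bigm|T\big]=\int_0^1|R(v)|\,dv.$$

The proof has two parts. We first show that

$$\mathbb E\rho^2\le128\delta^2, \tag{8}$$

and we then treat the central and extreme quantiles separately.

**Proof of (8).** Let $W$ be uniform on $(0,1)$ and independent of $(S,T)$. Let $T'$ be the $W$-quantile of Bob's signal given $S$. Then draw $S'$ from the law of Alice's signal given that Bob's is $T'$, using fresh randomness. The pairs $(S,T)$, $(S,T')$ and $(S',T')$ all have law $P$.

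Write $F(t\mid s)=\Pr(T\le t\mid S=s)$ and $\bar F(t\mid s)=\Pr(T\ge t\mid S=s)$. By construction,

$$F(T'\mid S)\ge W,\qquad \bar F(T'\mid S)\ge1-W.$$

By Lemma 12(b), $F$ is nonincreasing in $s$ and $\bar F$ is nondecreasing in $s$.

Fix $c\in[0,1]$, and let $f=\mathbf 1[\mu>c]$. Define $a_c(s)=\mathbb E[f\mid S=s]$, $b_c(t)=\mathbb E[f\mid T=t]$ and $\lambda=1-W-a_c(S)$. Let $\lambda_+$ and $\lambda_-$ be the positive and negative parts of $\lambda$. We claim that

$$|a_c(S')-a_c(S)|\ge f(S',T')\,\lambda_++\big(1-f(S',T')\big)\lambda_-. \tag{9}$$

The right-hand side is nonzero in two cases.

*Case 1: $f(S',T')=1$ and $\lambda>0$.* Here $\bar F(T'\mid S)\ge1-W>a_c(S)$. Since $f$ is nondecreasing, this forces $f(S,T')=0$, and hence $S'>S$. Therefore,

$$a_c(S')\ge\bar F(T'\mid S')\ge\bar F(T'\mid S)\ge1-W=a_c(S)+\lambda_+.$$

*Case 2: $f(S',T')=0$ and $\lambda<0$.* Here $F(T'\mid S)\ge W>1-a_c(S)$. This forces $f(S,T')=1$, and hence $S'<S$. Therefore,

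$$1-a_c(S')\ge F(T'\mid S')\ge F(T'\mid S)\ge W=1-a_c(S)+\lambda_-.$$

This proves (9). Averaging over $S'$ replaces $f(S',T')$ by $b_c(T')$. Since $|\lambda|\le1$, replacing $b_c(T')$ in turn by $b_c(T)$ changes the right-hand side by at most $|b_c(T')-b_c(T)|$. Given $(S,T)$, the means of $\lambda_+$ and $\lambda_-$ are $(1-a_c(S))^2/2$ and $a_c(S)^2/2$. Using the identity

$$y(1-x)^2+(1-y)x^2=y(1-y)+(x-y)^2$$

with $x=a_c(S)$ and $y=b_c(T)$, we obtain

$$b_c(T)\big(1-b_c(T)\big)\le2\,\mathbb E\big[\,|a_c(S')-a_c(S)|+|b_c(T')-b_c(T)|\bigm|T\big]. \tag{10}$$

Next, we integrate over $c$. Every $a_c$ is nondecreasing by Lemma 12(b), and $a=\int_0^1a_c\,dc$. Hence,

$$\int_0^1|a_c(S')-a_c(S)|\,dc=|a(S')-a(S)|,$$

and the same holds for $b$. Since $m_2$ is a median,

$$\rho=\int_0^1\min\{b_c,1-b_c\}\,dc\le2\int_0^1b_c(1-b_c)\,dc.$$

Thus, (10) yields

$$\rho(T)\le4\,\mathbb E\big[\,|a(S')-a(S)|+|b(T')-b(T)|\bigm|T\big].$$

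The signals $S$ and $S'$ are independent and identically distributed given $T'$, so

$$\mathbb E\big(a(S')-a(S)\big)^2=2\,\mathbb E\operatorname{Var}\big(a(S)\mid T\big)\le2\delta^2.$$

Similarly, $T$ and $T'$ are independent and identically distributed given $S$, so $\mathbb E(b(T')-b(T))^2\le2\delta^2$. It follows that $\|\rho\|_2\le8\sqrt2\,\delta$, which is (8).

**Central and extreme quantiles.** The conditional mean minimizes squared error, so

$$\mathbb E\big(\mu-b(T)\big)^2\le\mathbb E\int_0^1R(v)^2\,dv.$$

Fix $\theta\in(0,1/2]$. Since $R$ is nondecreasing and vanishes at $1/2$, we have $|R(v)|\le\rho/\theta$ on $[\theta,1-\theta]$. By (8),

$$\mathbb E\int_\theta^{1-\theta}R^2\le\frac{\mathbb E\rho^2}{\theta}\le\frac{128\delta^2}{\theta}. \tag{11}$$

Outside this interval, $R^2\le|R|=R\psi$, where $\psi(v)=\mathbf 1[v>1-\theta]-\mathbf 1[v<\theta]$. Lemma 13 and the Cauchy–Schwarz inequality give

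$$\mathbb E\int_{(0,1)\setminus[\theta,1-\theta]}R^2\le\mathbb E\big[(a(S)-b(T))\psi(V_2)\big]\le\delta\sqrt{2\theta}. \tag{12}$$

If $0<\delta\le1/512$, take $\theta=32\delta^{2/3}\le1/2$. Then (11) and (12) sum to $4\delta^{4/3}+8\delta^{4/3}=12\delta^{4/3}$. Otherwise, take $\theta=1/2$. The central integral vanishes, and (12) gives the bound $\delta\le8\delta^{4/3}$. ∎
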